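# Average-Cost Reinforcement Learning Without a Coverage Assumption: The Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Ormoneit and Glynn showed that local averaging learns the optimal average cost of a Markov Decision Process (MDP) on $\mathbb R^d$, and an asymptotically optimal policy, from one trajectory of a randomized exploration policy. Their theorem gives no rate. We determine the minimax exponent of both tasks under their Doeblin condition, Hölder-smooth dynamics and polynomial tails. States and costs may be unbounded, and nothing is assumed about how well the trajectory covers the states that good policies visit. The sample complexity exponent is the largest of three terms. The first is that of nonparametric regression, and the second comes from rare expensive transitions. The third comes from exploration and can dominate even in dimension one. On bounded state-spaces the third term disappears, because smoothness forces nearly complete coverage. One approximate dynamic programming algorithm, which is told only the order of smoothness, attains the optimal exponent in every case, both in mean and almost surely.

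## I. Introduction

We study the control of an MDP with states in $\mathbb R^d$, finitely many actions and unknown transition probabilities. The data are $m$ consecutive transitions, generated by a policy that gives every action probability at least $\varrho$. If the conditional expectation operators $\Gamma_a$ were known, one would look for the optimal average cost $\eta^*$ in the equation

$$\eta^*+h^*(x)=\min_a\{c(x,a)+(\Gamma_ah^*)(x)\}.\tag{1}$$

Ormoneit and Glynn [1] replace $\Gamma_a$ by a local average over the data. Their main result, Theorem 2, states that the estimated cost and the cost of the estimated policy both converge to $\eta^*$ in mean. It leaves open how long the trajectory must be.

Later work gives rates in related settings. Shah and Xie [2] and Zhao and Lai [3] analyze nearest neighbor methods for discounted problems. For average costs, there are error bounds for quantized models [4], [5] and single-trajectory bounds for a fixed partition [6]. Finite-sample guarantees for learning from given data usually involve a coverage quantity, such as a covering time, a lower bound on the sampling density, or a ratio of state distributions; see also [7], [8]. The hypotheses of [1] do not bound these quantities. A policy may randomize at every step and still visit important states exponentially less often than an optimal policy does.

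The closest results without bounded coverage concern the evaluation of one given policy. Hu and Wager [9] obtain minimax rates for partially observed processes, with an exponent that depends on the mixing time and the overlap of action probabilities. Mehrabi and Wager [10] treat MDPs and assume a polynomial tail for the ratio of invariant distributions. We know of no corresponding characterization for continuous-state control.

We show that the minimax error of both tasks in [1] is $m^{-1/\Theta+o(1)}$, where

$$\Theta=\max\left\{2+\frac d\beta,\ \ \frac p{p-1}\Big(1+\frac d\beta\Big),\ \ \frac p{p-1}\Big(1+\frac d\kappa+\chi\Big)\right\}.\tag{2}$$

Here $\beta$ is the smoothness of the dynamics, $\kappa$ is the tail exponent of the state, and $p$ is the number of moments of the cost. Under the $q$-step Doeblin condition of [1] with constant $\varphi$, the exploration term is $\chi=q\log\varrho/\log(1-\varphi)$, and our bounds match up to logarithmic factors. If excursions from a bounded set are known to be short, then $\chi$ decreases and no longer depends on $\varphi$ or $q$.

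Unlike [1], we need neither transition densities nor a continuous cost. On the other hand, we replace its qualitative continuity and tail conditions by polynomial ones. By (2), no polynomial rate survives if one of these is dropped. Our estimator also differs from that of [1]: it combines local averages over many neighborhood sizes and treats large and small values separately.

Section II formulates the problem. Sections III and IV describe the averaging operator and the algorithm. Section V states the results, Section VI discusses computation, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

The action set is $A=\{1,\dots,M\}$ with $M\ge2$. The kernels $P_a(x,\cdot)$ and the known cost $c(x,a)$ are Borel. We write $\Gamma_ah(x)=\int h(y)P_a(x,dy)$ and $\bar c=\max_a|c(\cdot,a)|$.

Let $\mathcal M$ be the set of stationary randomized policies. A policy $\mu\in\mathcal M$ has kernel $P_\mu=\sum_a\mu(\cdot,a)P_a$ and cost $c_\mu=\sum_a\mu(\cdot,a)c(\cdot,a)$. Kernels act on functions to their right and on measures to their left.

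### A. Assumptions

Fix an integer $q\ge1$ and constants $\varphi\in(0,1)$, $\beta,\kappa>0$, $p>1$, $\gamma\in(0,1]$ and $L\ge1$. Put $p'=p/(p-1)$.

**B.1:** There is a probability measure $\nu$ with $P_\mu^q(x,\cdot)\ge\varphi\nu$ for all $x$ and all $\mu\in\mathcal M$.

This is Assumption A.4 of [1]. It gives each policy a unique invariant law $\pi_\mu$, and [12]

$$\sup_{x,B}|P^t_\mu(x,B)-\pi_\mu(B)|\le(1-\varphi)^{\lfloor t/q\rfloor}.\tag{3}$$

**B.2:** For every $a$ and every Borel $f:\mathbb R^d\to[0,1]$, the function $\Gamma_af$ lies in the Hölder ball of order $\beta$ and radius $L$. That is, its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of top order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

For $\beta\le1$ this says that $x\mapsto P_a(x,\cdot)$ is Hölder continuous in total variation.

**B.3:** For all $\mu\in\mathcal M$ and $r\ge1$, we have $\pi_\mu(|x|>r)\le Lr^{-\kappa}$ and $\pi_\mu(\bar c^{\,p})\le L$.

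The average cost is $\eta_\mu=\pi_\mu(c_\mu)$, and $\eta^*=\inf_\mu\eta_\mu$. The last assumption is optional, since it is void for $\gamma=1$.

**B.4:** For all $x$, $\mu\in\mathcal M$ and $t\ge1$, we have $P_{x,\mu}(|X_1|>L,\dots,|X_t|>L)\le L\gamma^t$.

### B. Generation of Training Data

We observe $Z_0,a_0,Z_1,\dots,a_{m-1},Z_m$. The initial state is arbitrary. The actions are drawn from a policy $\bar\mu\in\mathcal M$ with $\bar\mu(x,a)\ge\varrho$, where $0<\varrho\le1/M$. We write $\bar\pi=\pi_{\bar\mu}$.

### C. Minimax Risks

Define

$$\mathcal R^{\rm cost}_m=\inf_{\hat\eta}\sup\mathbb E|\hat\eta-\eta^*|,\qquad \mathcal R^{\rm pol}_m=\inf_{\hat\mu}\sup\mathbb E[\eta_{\hat\mu}-\eta^*].$$

The suprema run over all kernels, costs, exploration policies and initial states as above. The infima run over all estimators with values in $\mathbb R$ and $\mathcal M$, respectively. They may use $c$, $\bar\mu$ and all the parameters.

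Put

$$\gamma_*=\min\{\gamma,(1-\varphi)^{1/q}\},\qquad \chi=\frac{\log\varrho}{\log\gamma_*},$$

and let $\Theta_1,\Theta_2,\Theta_3$ be the three terms in (2). We call a number $\chi'$ *admissible* if $\chi'>\chi$, or if $\chi'=\chi$ and $\gamma^q\ge1-\varphi$. In particular, $\chi$ itself is admissible when B.4 is not assumed. We write $\Theta'$ and $\Theta_3'$ for $\Theta$ and $\Theta_3$ with $\chi'$ in place of $\chi$.

Throughout, $\ell=\lceil(\log m)^2\rceil$. Constants $C$ depend only on $d,M,q,\varphi,\beta,\kappa,p,\gamma,L,\varrho,\chi'$, and $m$ is assumed to exceed such a constant. The notation $F\lesssim F'$ means $F\le(\log m)^CF'$. A quantity is *negligible* if it is at most $e^{-\ell/C}$; it remains negligible after multiplication by a power of $m$. Errors are measured in the seminorm

$$\|g\|_{\mathcal M}=\sup_{\mu\in\mathcal M}\pi_\mu(|g|).$$

## III. Averaging Operators

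We estimate $\Gamma_ah$ from a batch of $n$ transitions $(X_i,a_i,X_i')$. The right neighborhood size depends on the unknown amount of data near $x$. It also depends on the size of the values being averaged, since large values are rare. We therefore begin with bounded functions and then cut $h$ into layers.

**1. Functions with values in $[0,1]$.** Let $\mathcal W$ be the space of polynomials of degree less than $\beta$, and let $k_0$ be its dimension. For $0\le j\le\ell$, partition $\mathbb R^d$ into dyadic cubes of side $2^{-j}$, and put $u_j=\ell\,2^{-j\beta}$. A *test set* of a cube $D$ is a set

$$S=\{x\in D:\ w_1(x)>0,\ w_2(x)>0\},\qquad w_1,w_2\in\mathcal W.$$

Fix $a$ and $f:\mathbb R^d\to[0,1]$. Let $n_S$ count the indices with $a_i=a$ and $X_i\in S$. Let $\bar Y_S$ be the average of $f(X_i')$ over these indices. For a function $w$, let $\bar w_S$ be the average of $w(X_i)$ over the same indices. If $n_S>0$, put

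$$I_S=\big\{y\ge0:\ |\sqrt y-\sqrt{\bar Y_S}|\le\sqrt{\ell/n_S}\big\}.$$

For a cube $D$ of level $j$, let $\mathcal W_D$ consist of the $w\in\mathcal W$ such that $\bar w_S$ is within $u_j$ of $I_S$ for every test set $S$ of $D$ with $n_S>0$. Writing $D_j(x)$ for the cube of level $j$ that contains $x$, define

$$\hat g_a[f](x)=\max_{0\le j\le\ell}\Big(\inf_{w\in\mathcal W_{D_j(x)}}w(x)-u_j\Big),\quad\text{clipped to }[0,1].\tag{4}$$

An empty $\mathcal W_D$ contributes zero. This is the lower envelope of a multiscale confidence region, in the spirit of [13].

For $\beta\le1$, the space $\mathcal W$ consists of the constants. An occupied cube $D$ of level $j$ then contributes the shrunken grid average

$$\big(\sqrt{\bar Y_D}-\sqrt{\ell/n_D}\big)_+^2-2u_j.\tag{5}$$

**2. General functions.** For $i\ge0$ let $f_i(y)=\min\{1,2^{-i}(y+1-2^i)_+\}$, so that $\sum_i2^if_i(y)=y_+$. Define

$$\hat\Gamma_ah=\sum_{i\ge0}2^i\big(\hat g_a[f_i(h)]-\hat g_a[f_i(-h)]\big).\tag{6}$$

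The sum is finite. Indeed, if $f$ vanishes on the sample, then $0\in\mathcal W_D$ for every $D$, and so $\hat g_a[f]=0$.

## IV. Approximate Dynamic Programming

Keep the transitions that start at times $\ell,2\ell,\dots$, and divide them into $\ell+2$ batches of a common size $n$, discarding any remainder. Thus $m\lesssim n$. For $t=0,\dots,\ell$, let $\hat\Gamma_{t,a}$ be the operator (6) computed from batch $t$. Let $c_m$ be the cost clipped to $[-m,m]$.

Starting from $h_0=0$, compute

$$Q_t(x,a)=c_m(x,a)+\hat\Gamma_{t,a}h_t(x),\qquad r_t=\min_aQ_t(\cdot,a)-h_t,\qquad h_{t+1}=h_t+\tfrac12r_t.\tag{7}$$

The policy $\hat\mu_m$ chooses the smallest action that minimizes $Q_\ell(x,\cdot)$. The estimate $\hat\eta_m$ is the median of $r_\ell$ over the starting states of the last batch, clipped to $[-m,m]$.

The half step in (7) is Schweitzer's aperiodicity transformation [14]. It lets us obtain geometric convergence from B.1, although B.1 concerns only stationary policies. The algorithm uses $\beta$ and $c$. It does not use $\bar\mu$ or any of $\varrho,\varphi,q,\kappa,p,\gamma,L$.

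## V. Rates of Convergence

The analysis has three steps. We first derive the coverage that our assumptions imply. We then bound the error of one application of $\hat\Gamma_a$ under all policies at once. Finally, we carry this error through (7).

**Proposition 1:** *Let $\chi'$ be admissible. For every $\mu\in\mathcal M$ and every Borel set $B$,*

$$\pi_\mu(B)^{1+\chi'}\le C\,\bar\pi(B).\tag{8}$$

Inequalities of this type are imposed as assumptions in transfer learning [15] and, in tail form, in [10]. When $\gamma^q\ge1-\varphi$, inequality (8) follows by balancing mixing against a product of action probabilities, as in [9].

The other case needs a different argument. It shows that slow mixing inside a bounded set affects only the constant $C$. The proof uses the known connection between return times and quasi-compactness [16] to continue a generating function analytically. It then applies the three-circles theorem, which has been used for other estimation problems, for example in [17].

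**Proposition 2:** *Let $\chi'$ be admissible, and let the batch consist of $n$ independent transitions of the stationary exploration chain. Let $h$ be a fixed function with $\|h\|_\infty\le\ell m$ and $\|\Gamma_a(1+|h|)^p\|_{\mathcal M}\le\ell^{p+2}$. Outside an event of negligible probability,*

$$|\hat\Gamma_ah|\le\Gamma_a|h|\ \text{ everywhere},\qquad \|\hat\Gamma_ah-\Gamma_ah\|_{\mathcal M}\lesssim m^{-1/\Theta'}.\tag{9}$$

The first inequality in (9) keeps large values from spreading into poorly sampled regions. As a result, the hypotheses on $h$ hold throughout the iteration.

**Theorem 1:** *Assume B.1–B.4, and let $\chi'$ be admissible. With probability at least $1-e^{-(\log m)^2/C}$,*

$$|\hat\eta_m-\eta^*|+(\eta_{\hat\mu_m}-\eta^*)\le(\log m)^C\,m^{-1/\Theta'}.\tag{10}$$

*A bound of the same form holds in expectation. Along one infinite trajectory, (10) holds almost surely for all large $m$.*

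No method has a better exponent.

**Theorem 2:** *If $L$ is sufficiently large in terms of the other parameters, then*

$$\min\{\mathcal R_m^{\rm cost},\mathcal R_m^{\rm pol}\}\ge(\log m)^{-C}m^{-1/\Theta},$$

*even for nonnegative costs. Hence both risks equal $m^{-1/\Theta+o(1)}$. They equal $m^{-1/\Theta}$ up to powers of $\log m$ if $\gamma^q\ge1-\varphi$ or if $\Theta_3<\Theta$.*

As an example, take Lipschitz dynamics on the line, two actions explored by a fair coin, $q=1$, $\varphi=1/10$ and $\gamma=1$. The regression exponent of Stone [11] suggests that accuracy $\epsilon$ requires about $\epsilon^{-3}$ transitions. But $\chi>6.5$, so more than $\epsilon^{-7.5}$ transitions are needed in the worst case, however large $\kappa$ and $p$ are.

This effect requires an unbounded state-space.

**Corollary 1:** *Let $L$ be as in Theorem 2, and restrict the class to kernels supported in $\{|y|\le L\}$. For all $\varrho,\varphi,q$, both risks equal $m^{-1/\max\{\Theta_1,\Theta_2\}}$ up to powers of $\log m$, and algorithm (7) attains this rate. For $p\ge2+d/\beta$ the rate is $m^{-\beta/(2\beta+d)}$.*

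## VI. Computational Complexity

The operator (6) uses $h$ only at observed successor states. As in [1], the iteration can therefore be run on the sample and extended to a new state when that state is encountered.

For $\beta\le1$, formula (5) needs only counts and sums over occupied cubes. For fixed $d$ and $M$, the total work is then linear in $m$ up to logarithmic factors. For $\beta>1$, each infimum in (4) is a linear program in $k_0$ variables. It has polynomially many distinct constraints, because the test sets pick out polynomially many subsets of the sample.

## VII. Conclusions

We have determined the polynomial rate in both assertions of the consistency theorem of [1], without adding a coverage assumption. Dimension and smoothness give the answer on bounded state-spaces when the cost has enough moments. In general, the tails of the cost or the exploration of distant states can be the limiting factor. We have not determined the logarithmic factors, and we do not know whether the knowledge of $\beta$ can be dispensed with.

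## Appendix

### I. Two Results for Time-Varying Policies

Assumptions B.1 and B.3 concern stationary policies, whereas (7) produces a sequence of different policies. We bridge the gap with a theorem of Blackwell [20]: a discounted Borel MDP with bounded costs and finitely many actions has a stationary policy that is optimal among all policies, from every state. Put $K_\mu=(I+P_\mu)/2$.

**Lemma 1:** *Let $K$ be a product of at most $\ell+1$ kernels of the form $P_\mu$ or $K_\mu$, with arbitrary policies. For bounded $g$,*

$$\|Kg\|_{\mathcal M}\le C\ell\,\|g\|_{\mathcal M}+(1-\varphi)^{\lfloor\ell/q\rfloor}\|g\|_\infty.$$

*Proof:* By positivity and convexity, we may assume that $g\ge0$ and $K=P_{\mu_1}\cdots P_{\mu_t}$ with $0\le t\le\ell+1$. Put $T=\ell+t$ and $\alpha=T/(T+1)$.

Let $V$ be the maximal $\alpha$-discounted total of $g$, attained by a stationary policy $\mu^\circ$. Then $\pi_{\mu^\circ}V=(T+1)\pi_{\mu^\circ}g$. Hence some state $x$ has $V(x)\le(T+1)\|g\|_{\mathcal M}$.

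From $x$, follow any $\mu$ for $\ell$ steps and then follow $\mu_1,\dots,\mu_t$. This shows that

$$P_\mu^\ell Kg(x)\le\alpha^{-T}V(x)\le e(T+1)\|g\|_{\mathcal M}.$$

Now replace $P^\ell_\mu(x,\cdot)$ by $\pi_\mu$, using (3). ∎

**Lemma 2:** *There are $t_0$ and $\delta_0>0$, depending only on $\varphi$ and $q$, such that every product $K=K_{\mu_1}\cdots K_{\mu_{t_0}}$ contracts the span $\sup g-\inf g$ by the factor $1-\delta_0$.*

*Proof:* For stationary $\mu$ and $t\ge q$, B.1 gives $K_\mu^t\ge2^{-q}\varphi\nu$. In the MDP with kernels $(I+P_a)/2$, minimize the discounted time spent in a set $B$, with discount factor $1/2$. A stationary policy is optimal, so every sequence of policies satisfies

$$\sum_{t\ge0}2^{-t-1}K_{\mu_1}\cdots K_{\mu_t}(x,B)\ge4^{-q}\varphi\,\nu(B).$$

Since $K_\mu\ge I/2$, we have $K\ge2^{-t_0}K_{\mu_1}\cdots K_{\mu_t}$ for every $t\le t_0$. Therefore

$$2^{t_0}K(x,B)\ge4^{-q}\varphi\,\nu(B)-2^{-t_0-1}.$$

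Adding this inequality for $(x,B^c)$ and for $(x',B)$ gives

$$K(x,B)-K(x',B)\le1-2^{-t_0}\big(4^{-q}\varphi-2^{-t_0}\big).$$

Choose $t_0$ so that the last bracket is positive. ∎

### II. Proof of Proposition 1

Since $P_\mu\le\varrho^{-1}P_{\bar\mu}$, we have

$$\bar\pi P_\mu^t(B)\le\varrho^{-t}\bar\pi(B).\tag{11}$$

Together with (3), this gives $\pi_\mu(B)\le\varrho^{-t}\bar\pi(B)+(1-\varphi)^{\lfloor t/q\rfloor}$. If $\bar\pi(B)=0$, let $t\to\infty$. If $\bar\pi(B)>0$ and $\gamma^q\ge1-\varphi$, take $t=\lceil\log\bar\pi(B)/\log(\varrho\gamma_*)\rceil$. Both terms are then at most $C\bar\pi(B)^{1/(1+\chi)}$, which proves (8).

It remains to treat $\gamma_*=\gamma<1$ and $\chi'>\chi$. Choose $0<R_0<\varrho$ and $1<R_1<1/\gamma$ with

$$\log(1/R_0)/\log R_1\le\chi'.$$

Operators below act on bounded complex Borel functions with the supremum norm.

*Step 1: a finite-rank decomposition.* Let $O=\{|x|>L\}$ and $E_0=1_OP_\mu$. By B.4, $\|E_0^t\|\le L\gamma^{t-1}$ for $t\ge1$. Hence $\|(I-zE_0)^{-1}\|\le C_1$ for $|z|\le R_1$.

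Partition the ball $O^c$ into small sets $D_i$, choose $x_i\in D_i$, and put

$$Fg(x)=\sum_{i,a}1_{D_i}(x)\,\mu(x,a)\,\Gamma_ag(x_i).$$

By B.2 the kernels are Hölder continuous in total variation with exponent $\min\{\beta,1\}$. Thus at most $C$ sets suffice to make $\|1_{O^c}P_\mu-F\|\le1/(2R_1C_1)$. With $E=P_\mu-F$, the resolvent $W(z)=(I-zE)^{-1}$ is analytic and has norm at most $2C_1$ on $|z|\le R_1$.

Let $\Pi g=\pi_\mu(g)$. We can write $F-\Pi=UV$, where $V$ maps into $\mathbb C^k$, $U$ maps out of $\mathbb C^k$, and $k,\|U\|,\|V\|\le C$. Put

$$H=P_\mu-\Pi=E+UV,\qquad \Lambda(z)=I_k-zVW(z)U.$$

For $t\ge1$ we have $H^t=P_\mu^t-\Pi$. So (3) gives $\|(I-zH)^{-1}\|\le C$ for $|z|\le1$. On that disk, direct multiplication verifies

$$\Lambda^{-1}=I_k+zV(I-zH)^{-1}U,\qquad (I-zH)^{-1}=W+zWU\Lambda^{-1}VW.\tag{12}$$

The first identity shows that $|\det\Lambda(1)|\ge1/C$.

*Step 2: interpolation.* For $|z|\le1$ define

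$$f(z)=(1-z)\,\bar\pi(I-zH)^{-1}1_B+z\,\pi_\mu(B).$$

Then $f(1)=\pi_\mu(B)$. For $|z|<1$ we have $f(z)=(1-z)\sum_{t\ge0}z^t\bar\pi P_\mu^t(B)$. Hence (11) gives $|f|\le C\bar\pi(B)$ on $|z|=R_0$.

By the second identity in (12) and the adjugate formula for $\Lambda^{-1}$, the function $\Phi=f\det\Lambda$ extends analytically to $|z|\le R_1$ and is bounded there by $C$. Hadamard's three-circles theorem gives

$$\pi_\mu(B)\le C|\Phi(1)|\le C\,\bar\pi(B)^{\log R_1/\log(R_1/R_0)}\le C\,\bar\pi(B)^{1/(1+\chi')}.\qquad∎$$

### III. Proof of Proposition 2

*Step 1: the good event.* We use two standard inequalities.

- If $\bar Y$ is the mean of $k$ independent variables in $[0,1]$, then
$$\mathbb P\big(|\sqrt{\bar Y}-\sqrt{\mathbb E\bar Y}|>s\big)\le2e^{-ks^2}.$$
This follows from Hoeffding's relative entropy bound [21, Theorem 1], because relative entropy dominates squared Hellinger distance.
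- If a class of sets has shattering coefficient $\mathsf s$, and $\mathsf P_n$ is the empirical law of $n$ independent draws from $\mathsf P$, then [22]
$$\mathbb P\big(\exists S:\ \mathsf P(S)-\mathsf P_n(S)>s\sqrt{\mathsf P(S)}\big)\le4\,\mathsf s(2n)\,e^{-ns^2/4}.$$

The sets $\{w>0\}$, $w\in\mathcal W$, have VC-dimension at most $k_0$. So the test sets of all cubes together pick out at most $m^C$ subsets of $2n$ points. Also, only layers with $2^i\le\ell m+1$ contribute to (6).

Apply the first inequality conditionally on the pairs $(X_i,a_i)$, and the second to the sets $S\times\{a\}$ with $s^2=\ell/n$. Outside an event of negligible probability, every test set $S$ and every layer $f=f_i(\pm h)$ satisfy

$$|\sqrt{\bar Y_S}-\sqrt{\bar g_S}|\le\sqrt{\ell/n_S}\ \text{ if }n_S>0,\qquad n\varrho\,\bar\pi(S)\le2n_S+\ell,\tag{13}$$

where $g=\Gamma_af$. We work on this event and write $\hat g=\hat g_a[f]$.

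On a cube $D$ of level $j$, B.2 provides a Taylor polynomial $w^*\in\mathcal W$ with $|g-w^*|\le C2^{-j\beta}\le u_j$. By (13), $w^*\in\mathcal W_D$. Consequently $0\le\hat g\le g$ everywhere. Summing over layers proves the first inequality in (9).

*Step 2: the error within one cube.* Let $D$ have level $j$, with $u_j\le1$. We claim that for $0<G\le1$,

$$\bar\pi\{x\in D:\ g-\hat g>(4k_0+2)u_j,\ g\le G\}\le\frac{C\ell\,(G+u_j)}{n\,u_j^2}.\tag{14}$$

Take $w\in\mathcal W_D$, fix a sign, and consider the test set

$$S=\{x\in D:\ \pm(w-w^*)>4u_j,\ \ w^*<G+2u_j\}.$$

The second condition holds wherever $g\le G$, and it implies $g<G+3u_j$. Suppose $n_S>0$ and put $s=\sqrt{\ell/n_S}$. By (13), every point of $I_S$ is within $4s\sqrt{\bar g_S}+4s^2$ of $\bar g_S$. Therefore

$$4u_j<|\bar w_S-\bar w^*_S|\le2u_j+4s\sqrt{G+3u_j}+4s^2.$$

It follows that $n_S\le16\ell(G+3u_j)/u_j^2$. This also holds if $n_S=0$. By the second part of (13), $\bar\pi(S)$ obeys the bound in (14).

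To pass from one polynomial to the envelope we use a barycentric spanner [23]. From a finite subset of $\mathcal W_D-w^*$, choose a basis of its span whose determinant is largest in absolute value. By Cramer's rule, every member of the subset is a combination of this basis with coefficients in $[-1,1]$. So wherever some member exceeds $4k_0u_j$ in absolute value, some basis element exceeds $4u_j$. The points of $D\cap\{g\le G\}$ where this happens are thus covered by $2k_0$ sets $S$ of the above form.

Let the finite subsets increase to a countable dense subset of $\mathcal W_D-w^*$. Since $g-\hat g\le2u_j+\sup_{w\in\mathcal W_D}(w^*-w)$ on $D$, we obtain (14).

*Step 3: the error under other policies.* Fix a layer and write $v=2^i$ for its weight. Since $f_i(\pm h)\le v^{-p}(1+|h|)^p$, we have $\|g\|_{\mathcal M}\lesssim v^{-p}$.

Points with $g-\hat g\le2m^{-2}$ contribute at most $2vm^{-2}\lesssim1/m$ to $v\|g-\hat g\|_{\mathcal M}$. The remaining points are covered by the $O(\log^2m)$ sets

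$$B=\{u<g-\hat g\le2u,\ \ G/2<g\le G\},$$

where $u$ and $G$ are powers of two with $m^{-2}\le u\le G\le1$. Fix such a set, and suppose that $\varepsilon=\|1_B\|_{\mathcal M}>0$. Markov's inequality gives $\varepsilon G\lesssim v^{-p}$. The contribution of $B$ is therefore at most

$$2vu\varepsilon\lesssim\frac uG\cdot G^{1/p'}\cdot\varepsilon^{1/p'}.\tag{15}$$

Let $j$ be the smallest level with $(4k_0+2)u_j\le u$. Then $j\le\ell$, $u_j\ge u/C$ and $2^{jd}\lesssim u^{-d/\beta}$.

Put $R=(2L/\varepsilon)^{1/\kappa}$ and $B'=B\cap\{|x|\le R\}$. By B.3, $\|1_{B'}\|_{\mathcal M}\ge\varepsilon/2$. The set $B'$ meets at most $CR^d2^{jd}$ cubes of level $j$. Proposition 1 and (14) now give

$$\varepsilon^{1+\chi'}\le C\bar\pi(B')\lesssim\varepsilon^{-d/\kappa}\,u^{-d/\beta}\,\frac G{mu^2}.$$

Equivalently,

$$(u/G)^{\Theta_1}\,\big(G^{1/p'}\big)^{\Theta_2}\,\big(\varepsilon^{1/p'}\big)^{\Theta_3'}\lesssim1/m.\tag{16}$$

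The three bases in (16) are at most one, and the three exponents are at most $\Theta'$. Hence the product in (15) is $\lesssim m^{-1/\Theta'}$. Summing over the sets $B$ and the $O(\log m)$ layers completes the proof. ∎

### IV. Proof of Theorem 1

By (3), the joint law of the retained transitions is within $m(1-\varphi)^{\lfloor(\ell-1)/q\rfloor}$ in total variation of the law of independent stationary transitions. This distance is negligible, so we assume independence.

*Step 1: Proposition 2 applies at every iteration.* Suppose that (9) has held for all actions at iterations $0,\dots,t-1$, where $t\le\ell$. Put $\bar c_m=\min\{\bar c,m\}$. For $i<t$, let $\mu_i'$ choose an action maximizing $\Gamma_a|h_i|$. By (7),

$$|h_{i+1}|\le K_{\mu_i'}|h_i|+\bar c_m.$$

Thus $|h_t|$ is bounded by a sum of $t$ functions $K^{(i)}\bar c_m$, where each $K^{(i)}$ is a product of fewer than $t$ kernels $K_\mu$. In particular $\|h_t\|_\infty\le\ell m$. Jensen's inequality, Lemma 1 and B.3 give

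$$\|\Gamma_a(1+|h_t|)^p\|_{\mathcal M}\le(\ell+1)^{p-1}\Big(1+\sum_i\|P_aK^{(i)}\bar c_m^{\,p}\|_{\mathcal M}\Big)\le C\ell^{p+1}\le\ell^{p+2}.$$

Batch $t$ is independent of $h_t$, so Proposition 2 applies conditionally on the earlier batches. Put $E_t=\max_a|\hat\Gamma_{t,a}h_t-\Gamma_ah_t|$. By induction, outside an event of negligible probability,

$$\|E_t\|_{\mathcal M}\lesssim m^{-1/\Theta'},\qquad\|E_t\|_\infty\le2\ell m\qquad(0\le t\le\ell).\tag{17}$$

*Step 2: the last residual is nearly constant.* Let $Th=\min_a\{c_m(\cdot,a)+\Gamma_ah\}$. Then $r_t=Th_t-h_t+e_t$ with $|e_t|\le E_t$.

At each state, $Th_{t+1}-Th_t$ lies between the smallest and the largest of the numbers $\Gamma_a(h_{t+1}-h_t)$. It therefore equals $P_{\mu_t}r_t/2$ for a Borel policy $\mu_t$ that randomizes between two actions. Hence

$$r_{t+1}=K_{\mu_t}r_t+e_{t+1}-e_t,$$

and

$$r_\ell=K_{\mu_{\ell-1}}\cdots K_{\mu_0}r_0+\sum_{t=1}^{\ell}K_{\mu_{\ell-1}}\cdots K_{\mu_t}(e_t-e_{t-1}).$$

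Since $|r_0|\le m$, Lemma 2 shows that the first term has negligible span. Lemma 1 and (17) bound the sum. Both lemmas hold for all sequences of policies, so it does not matter that the $\mu_t$ depend on the data. We obtain a random number $\zeta$ with

$$\|r_\ell-\zeta\|_{\mathcal M}+\|E_\ell\|_{\mathcal M}\le\delta_m:=(\log m)^Cm^{-1/\Theta'}.\tag{18}$$

*Step 3: the two outputs.* Let $\eta_\mu^{(m)}$ be the average cost of $\mu$ for the cost $c_m$. By invariance,

$$\eta^{(m)}_\mu=\pi_\mu\big((c_m)_\mu+P_\mu h_\ell-h_\ell\big).$$

The integrand is at least $r_\ell-E_\ell$ for every $\mu$, and at most $r_\ell+E_\ell$ for $\mu=\hat\mu_m$. Thus $\eta_\mu^{(m)}\ge\zeta-\delta_m$ for all $\mu$, and $\eta^{(m)}_{\hat\mu_m}\le\zeta+\delta_m$.

By B.3, $|\eta_\mu^{(m)}-\eta_\mu|\le Lm^{1-p}$. This is at most $\delta_m$, because $p-1\ge1/p'\ge1/\Theta'$. It follows that

$$\zeta-2\delta_m\le\eta^*\le\eta_{\hat\mu_m}\le\zeta+2\delta_m.$$

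By (18), $\bar\pi(|r_\ell-\zeta|>4\delta_m)\le1/4$. The last batch is independent of $r_\ell$ and $\zeta$. So the median is within $4\delta_m$ of $\zeta$, except with probability $e^{-n/8}$. Clipping does not increase its distance from $\eta^*$. This proves (10).

The bound in expectation follows because $|\hat\eta_m|\le m$ and $|\eta_\mu|\le L$ always. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### V. Proof of Theorem 2

We build one family of MDPs in which each of the three factors in (15) can be made the small one. A corridor of the familiar "combination lock" type leads to a large set of test states. At each test state, the action changes the probability of an expensive transition by an unknown amount.

*Step 1: construction.* Put

$$\lambda=\gamma_*(1-1/\ell),\qquad\sigma=\gamma_*^q/(q\ell).$$

Then $\lambda+\sigma\le1$ and $\lambda^q+q\sigma\le1-\varphi$. We will choose an integer $k\ge1$ and numbers $0<2u\le G\le\gamma_*/4$. Given these, put

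$$\varepsilon=\sigma\lambda^k,\qquad v=(\varepsilon G)^{-1/p},\qquad b=u^{1/\beta},$$

and let $1\le R\le\varepsilon^{-1/\kappa}$.

With $\mathbf e$ the first coordinate vector, the relevant states are:

- the idle state $o=0$ and the expensive state $z=-\mathbf e$;
- the corridor states $x_t=-(t+2)\mathbf e$, for $0\le t<k$;
- the test states $y_1,\dots,y_J$, which form a grid of spacing $b$ in $[2,2+R]^d$, with $J=(\lfloor R/b\rfloor+1)^d$.

Let $\nu_t=\delta_{x_t}$ for $t<k$, and let $\nu_k$ be uniform on the test states. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in $\{|x|\le1/4\}$. Fix also a smooth $[0,1]$-valued function $\Psi$ of the first coordinate, equal to zero below $1/2$ and to one above $1$.

For $\theta\in[-1,1]^J$ define

$$N_a(x,\cdot)=1_{\{a=1\}}\lambda\sum_{t<k}\psi(x-x_t)\,\nu_{t+1}+\Big[G\Psi(x)+1_{\{a=1\}}u\sum_i\theta_i\psi\Big(\frac{x-y_i}b\Big)\Big]\delta_z.$$

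This is a nonnegative kernel of mass at most $\lambda$. Put

$$P_a(x,\cdot)=\sigma\delta_{x_0}+N_a(x,\cdot)+\big(1-\sigma-N_a(x,\mathbb R^d)\big)\delta_o.$$

We call the three kinds of step a *restart*, an *advance* and a *rest*.

The costs are $c(z,a)=v$ for all $a$, $c(x_t,a)=2Gv\lambda^{k-t}$ for $a\ne1$, and zero otherwise. The exploration policy does not depend on the state and gives action 1 probability $\varrho$. The trajectory starts at $o$.

*Step 2: the assumptions hold.* No advance is possible from $o$. After $q$ steps the chain is therefore at $o$, unless some step was a restart or all steps were advances. These exceptions have probability at most $q\sigma+\lambda^q\le1-\varphi$. This gives B.1 with $\nu=\delta_o$.

For $L\ge2$, staying outside the ball of radius $L$ for $t$ steps requires $t$ advances. This gives B.4. The bumps have disjoint supports and $u=b^\beta$, which gives B.2 for large $L$.

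For a policy $\mu$ put $\alpha_t=\prod_{i<t}\mu(x_i,1)$. The balance equations give

$$\pi_\mu(x_t)=\sigma\lambda^t\alpha_t,\qquad\pi_\mu(y_i)=\frac{\varepsilon\alpha_k}J,\qquad\pi_\mu(z)=\varepsilon\alpha_k\Big(G+\frac uJ\sum_i\theta_i\mu(y_i,1)\Big).$$

The corridor has geometric tails. The test states have total mass at most $\varepsilon\le R^{-\kappa}$ and lie within distance $3\sqrt d\,R$ of the origin. Moreover,

$$\pi_\mu(\bar c^{\,p})\le2\varepsilon Gv^p+\varepsilon(2Gv)^p\sum_{t\ge1}\lambda^{(p-1)t}\le2+\frac{2^p}{1-\gamma_*^{p-1}}.$$

So B.3 holds for large $L$.

*Step 3: average costs.* The same formulas give

$$\eta_\mu=\varepsilon v\Big[2G(1-\alpha_k)+\alpha_k\Big(G+\frac uJ\sum_i\theta_i\mu(y_i,1)\Big)\Big].$$

Put $\Delta=\varepsilon vu=(u/G)\,G^{1/p'}\varepsilon^{1/p'}$. Since $2G\ge G+u$, the choice $\alpha_k=1$ is always best. Hence

$$\eta^*=\varepsilon vG+\frac\Delta J\sum_i\min\{\theta_i,0\},\qquad\eta_\mu-\eta^*\ge\frac\Delta J\sum_i\big(\theta_i\mu(y_i,1)-\min\{\theta_i,0\}\big).\tag{19}$$

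In Steps 4–6 we show that both risks are at least $\Delta/(C\ell^2)$, provided that

$$m(\lambda\varrho)^k/J\le G/u^2\qquad\text{and}\qquad m^{1/C}\le J\le m^C.\tag{20}$$

*Step 4: the information in the data.* Form a reduced trajectory by identifying $z$ with $o$. These two states have the same transitions, so the law of the reduced trajectory does not depend on $\theta$.

Let $n_i$ count the visits to $y_i$ at which action 1 is taken and no restart follows. Given the reduced trajectory, the only information about $\theta$ consists of independent indicators of a move to $z$. There are $n_i$ of them at $y_i$, each with success probability $(G+u\theta_i)/(1-\sigma)$.

Each excursion between restarts reaches $y_i$ at most once, independently and with probability $(\lambda\varrho)^k/J$. There are at most $m$ excursions. By (20) and the binomial tail bound,

$$\max_in_i\le\ell G/u^2\tag{21}$$

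except with probability at most $J2^{-\ell}=o(1)$.

Condition on a reduced trajectory that satisfies (21). The likelihood ratio of the indicators at $y_i$, relative to $\theta_i=0$, is

$$\prod_{s=1}^{n_i}(1+\theta_iY_s)=\sum_{j\ge0}\theta_i^j\,S_j.$$

Here $S_j$ is the $j$-th elementary symmetric polynomial in the $Y_s$. Under $\theta_i=0$, the $Y_s$ are independent and centered, with variance at most $4u^2/G$. Thus $\mathbb ES_j^2\le(4\ell)^j/j!$.

Consequently, two priors for $\theta_i$ with moments $\omega_j^+$ and $\omega_j^-$ give laws of these indicators whose total variation distance is at most

$$\frac12\sum_{j\ge1}|\omega_j^+-\omega_j^-|\,\frac{(4\ell)^{j/2}}{\sqrt{j!}}.\tag{22}$$

*Step 5: the policy.* Let the $\theta_i$ be independent and uniform on $\{\pm1/\ell\}$. For the two point masses at $\pm1/\ell$, the bound (22) is at most $1/2$. On the event (21), every summand in the second part of (19) therefore has conditional expectation at least $1/(4\ell)$, for any learned policy. Hence $\mathcal R_m^{\rm pol}\ge\Delta/(8\ell)$.

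*Step 6: the optimal cost.* We use priors with matching moments, following [18], [19]. Put $N=44\ell$, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Let $\Omega^\pm$ be the law of $N^{-1}\sum_j\xi_j$ conditioned on $\prod_j\xi_j=\pm1$. For any function $F$,

$$\Omega^+(F)-\Omega^-(F)=2^{1-N}\sum_{j=0}^N(-1)^j\binom NjF(1-2j/N).$$

This is an $N$-th finite difference, so the moments of order less than $N$ agree.

For $F(y)=\min\{y,0\}$, the second difference in $j$ vanishes except at the midpoint, where its absolute value is $2/N$. Hence

$$|\Omega^+(F)-\Omega^-(F)|=\frac{2^{2-N}}N\binom{N-2}{N/2-1}\ge\frac1{N^2}.$$

Now draw the $\theta_i$ independently, either all from $\Omega^+$ or all from $\Omega^-$. By (21) and (22), the two laws of the data differ in total variation by at most

$$o(1)+J\sum_{j\ge N}(4e\ell/j)^{j/2}\le o(1)+J2^{1-N}=o(1).$$

By (19), the two prior means of $\eta^*$ differ by at least $\Delta/N^2$. Under either prior, Chebyshev's inequality shows that $\eta^*$ is within $\Delta/(4N^2)$ of its mean, except with probability $16N^4/J=o(1)$. An estimate with error below $\Delta/(4N^2)$ would then identify the prior. So under one of the priors, the error is at least $\Delta/(4N^2)$ with probability at least $1/2-o(1)$. Hence $\mathcal R_m^{\rm cost}\ge\Delta/(C\ell^2)$.

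*Step 7: three choices of parameters.* Recall that $J\ge R^du^{-d/\beta}$ and $1\lesssim\sigma$.

1. Take $k=R=1$, $G=\gamma_*/4$ and $u=(G/m)^{1/\Theta_1}$. Then $mu^{d/\beta}=G/u^2$, and $m^{-1/\Theta_1}\lesssim\Delta$.
2. Take $k=R=1$, $u=m^{-1/(1+d/\beta)}$ and $G=2u$. Then $mu^{d/\beta}=1/u\le G/u^2$, and $m^{-1/\Theta_2}\lesssim\Delta$.
3. Take $G=\gamma_*/4$, $u=G/2$ and $R=\varepsilon^{-1/\kappa}$. Let $k$ be the smallest integer with $m\gamma_*^{k(1+d/\kappa+\chi)}\le1$. Since $\varrho=\gamma_*^\chi$, $\lambda\le\gamma_*$ and $J\ge\lambda^{-kd/\kappa}$, we have $m(\lambda\varrho)^k/J\le1\le G/u^2$. Since $k=O(\log m)=o(\ell)$, we also have $\lambda^k\ge\gamma_*^k/2$. Therefore $m^{-1/\Theta_3}\lesssim\Delta$.

In each case $J$ lies between two positive powers of $m$, so (20) holds. The largest of the three lower bounds is the one claimed. The remaining assertions follow from Theorem 1, with $\chi'=\chi$ when this is admissible and with $\chi'$ close to $\chi$ otherwise. ∎

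### VI. Proof of Corollary 1

For kernels supported in $\{|y|\le L\}$, Assumption B.4 holds for every $\gamma>0$. The state tail bound in B.3 holds for every $\kappa$, after $L$ is enlarged. Choose $\gamma$, $\kappa$ and an admissible $\chi'$ with $d/\kappa+\chi'\le d/\beta$. Then $\Theta_3'\le\Theta_2$, and Theorem 1 gives the upper bound.

The first two families in Step 7 are supported in the ball of radius $3\sqrt d$, so they give the lower bound. Finally, $\Theta_2\le\Theta_1$ exactly when $p\ge2+d/\beta$. ∎
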